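\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Xk}{\mathbf{X}^{[k]}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\vk}{\mathbf{v}^{[k]}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Stab}{\mathsf{S}}
\newcommand{\Loss}{\mathsf{Loss}}
\newcommand{\tr}{\operatorname{tr}}
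\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Exact Trade-off between Accuracy and Resampling Stability\\ in High-Dimensional PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first principal component of an $n\times p$ matrix with independent entries, $p\asymp n$, is known to decorrelate once $k\gg n^{5/3}$ entries are resampled. We determine how much of this instability can be removed by giving up explained variance. Consider all algorithms, with no restriction on running time or regularity, whose output is a unit vector with explained variance within $\eps$ of the optimum on average. For every $\eps$ and every $k\ge n^{5/3+\epsilon_0}$ we find, up to $o(1)$, the largest possible expected overlap between the outputs before and after resampling. When $k=o(n^2)$ it equals
$$\inf_{\nu>0}\ \frac{\nu^2+\eps\, n^{5/2}p^{3/2}k^{-2}}{j_\nu^2},$$
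where $j_\nu$ is the first positive zero of the Bessel function $J_\nu$. The value does not depend on the law of the entries, and explicit spectral filters attain it. In particular, the transition from stability to sensitivity for the best algorithm occurs at $k\asymp n^2\sqrt\eps$.
\end{abstract}

\tableofcontents

\section{Introduction}

A statistical procedure is stable if its output moves little when a small part of the data is redrawn. Stability controls generalization error \cite{BE02}, and its opposite is the noise sensitivity of Benjamini, Kalai and Schramm \cite{BKS99}. Leading eigenvectors of random matrices are a basic example of sensitivity. Chatterjee \cite{Cha14} proved this for Gaussian matrices under small Gaussian perturbations. Bordenave, Lugosi and Zhivotovskiy \cite{BLZ20} showed that the top eigenvector of a Wigner matrix decorrelates after about $n^{5/3}$ entries are resampled. Later work treats sparse matrices \cite{BL22}, as well as other eigenvectors, variance profiles and block resampling \cite{ZK26}. Wang \cite{Wan22} established the threshold $n^{5/3}$ for principal component analysis (PCA).

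All of these results concern an exact eigenvector. A user of PCA wants a direction of large variance, and is free to regularize, to average, to randomize, or to stop an iteration early. The known results therefore leave open whether the instability belongs to the eigenvector or to the task itself. In this paper we solve the corresponding extremal problem: we find the greatest stability that any algorithm can have at a given accuracy.

Earlier limits on stable algorithms are of a different kind. Worst-case trade-offs between stability and convergence are known in convex optimization \cite{CJY18}. The average sensitivity of \cite{VY21} has been bounded for spectral clustering in terms of eigenvalue separation \cite{PY20}. For spin glasses, overlap gap arguments identify an energy that stable algorithms cannot exceed \cite{HS25,Sel25}. For a quadratic objective on the sphere that energy is the optimum itself, so it gives no obstruction here. Lower bounds for matrix-vector queries \cite{SER18} and results on polynomial filters of a given degree \cite{Zha26} restrict the form of the computation. We allow every measurable map, and we obtain the whole trade-off curve with its constants.

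\subsection{Model and main results}

Let $\X=(n^{-1/2}x_{ij})$ be an $n\times p$ matrix with independent real entries, not necessarily identically distributed, such that
\begin{equation}\label{eq:model}
\E x_{ij}=0,\qquad \E x_{ij}^2=1,\qquad \E|x_{ij}|^m\le C_m\quad\text{for every }m .
\end{equation}
We assume that $\xi:=p/n$ converges to a limit in $(0,\infty)$. Let $\bH=\X^\top\X$, let $\lambda_1$ be its top eigenvalue, and put $\lambda_+=(1+\sqrt\xi)^2$. Let $S_k$ be a uniformly random set of $k$ positions, independent of $\X$. The matrix $\Xk$ is obtained by replacing the entries in $S_k$ with independent copies. Up to the normalization of $\X$, this setting contains that of \cite{Wan22}.

An \emph{algorithm} is a measurable map $\cA$ that takes the data and an independent random seed $\omega$ to a unit vector in $\R^p$. We write $\bv=\cA(\X,\omega)$ and $\vk=\cA(\Xk,\omega)$, and define
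$$
\Loss(\cA)=\E\big[\lambda_1-\bv^\top\bH\bv\big],\qquad
\Stab_n(k,\eps)=\sup\Big\{\E|\ip{\bv}{\vk}|\ :\ \Loss(\cA)\le\eps\Big\}.
$$
The absolute value reflects that a principal direction has no preferred sign. The two relevant parameters are
$$t=\frac{k}{np},\qquad y=\frac{\eps}{\sqrt\xi\,t^2}.$$
For a square-summable real sequence $c=(c_j)_{j\ge0}$, with $c_{-1}=c_{-2}=0$, put
$$\cD(c)=\xi c_0^2+\sqrt\xi\sum_{j\ge0}(c_j-c_{j-2})^2 .$$
Set $\Phi(t,0)=0$, and for $\eps>0$ let
\begin{equation}\label{eq:Phi}
\Phi(t,\eps)=\sup\Big\{\sum_{j\ge0}(1-t)^jc_j^2\ :\ \sum_{j\ge0}c_j^2=1,\ \cD(c)\le\eps\Big\}.
\end{equation}

\begin{theorem}[Optimal stability at a given accuracy]\label{thm:main}
Fix $\epsilon_0>0$. Uniformly in $n^{5/3+\epsilon_0}\le k\le np$ and $\eps\ge0$,
$$\Stab_n(k,\eps)=\Phi(t,\eps)+o(1).$$
If in addition $k=o(n^2)$, then
$$\Stab_n(k,\eps)=\Psi(y)+o(1),\qquad \Psi(y):=\inf_{\nu>0}\frac{y+\nu^2}{j_\nu^2},$$
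where $j_\nu$ is the first positive zero of $J_\nu$. Both formulas remain true if the supremum is restricted to deterministic algorithms, or if the absolute value is removed.
\end{theorem}

The obstruction persists under two weaker requirements. In the first, the output only has to lie in a subspace of bounded dimension that can be predicted without the $k$ entries. In the second, the two runs need not share a seed.

\begin{theorem}[Sensitivity under weaker notions of stability]\label{thm:weak}
Let $k$ and $\eps$ be as in Theorem \ref{thm:main}. The following hold uniformly over algorithms with $\Loss(\cA)\le\eps$.
\begin{enumerate}
\item[(i)] Fix $r$. Let $\Pi$ be any orthogonal projection of rank at most $r$ that is determined by $\omega$, $S_k$ and the entries outside $S_k$. Then $\E|\Pi\bv|^2\le\Phi(t,\eps)+o(1)$.
\item[(ii)] Conditionally on $(\X,\Xk)$, let $(\bv,\bv')$ be any coupling of the output laws of $\cA$ on $\X$ and on $\Xk$. Then $\E|\ip{\bv}{\bv'}|\le\Phi(t,\eps)^{1/2}+o(1)$.
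\end{enumerate}
\end{theorem}

\begin{corollary}[Threshold for the best algorithm]\label{cor}
Suppose that $n^{-2/3+\epsilon_0}\le\eps\le1$. If $k\ll n^2\sqrt\eps$, then $\Stab_n(k,\eps)\to1$. If $k\gg n^2\sqrt\eps$, then $\Stab_n(k,\eps)\to0$.
\end{corollary}

At the Tracy--Widom scale $\eps=n^{-2/3}$, the curve $k=n^2\sqrt\eps$ ends at the known threshold $n^{5/3}$. The case $\eps=0$ of Theorem \ref{thm:main} recovers the sensitivity theorem of \cite{Wan22} for $k\ge n^{5/3+\epsilon_0}$.

The two ends of $\Psi$ are explicit. Let $-\mathfrak a=-2.338\ldots$ be the first zero of the Airy function. The classical expansion $j_\nu=\nu+2^{-1/3}\mathfrak a\,\nu^{1/3}+O(\nu^{-1/3})$ and the continuity of $j_\nu$ at $\nu=0$ give
$$
1-\Psi(y)\sim 4(\mathfrak a/3)^{3/2}\,y^{-1/2}\quad(y\to\infty),\qquad \Psi(y)\sim y/j_0^2\quad(y\to0).
$$

\subsection{High-Level Proof Scheme}

We regard an algorithm as an element of the Hilbert space of vector-valued functions of the data. On functions of low Hoeffding degree, multiplication by $\X$ is close to $V+\sqrt\xi V^*$, where $V$ is an isometry that attaches a new leaf to a graph of entries. The Wold decomposition for $V$ assigns to each such function a sequence $c$, and its loss is essentially at least $\cD(c)$.

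Several ingredients come from elsewhere. Creation operators are the standard model for free random variables \cite{VDN92}. They were recently applied to matrix concentration in \cite{BKN26}, and a leaf-creating operator on vector-valued polynomials is used to bound spectral norms in \cite{Two26}. Tree expansions of low-degree and iterative algorithms appear in \cite{MW22,JP24}. We also borrow IMS localization \cite{CFKS87} and the Birman--Schwinger principle from the theory of Schr\"odinger operators.

Two difficulties are specific to our problem. First, the loss must be computed with error $o(t^2)$, which can be almost as small as $n^{-2/3}$, while the approximation of $\X$ has error $n^{-1/3}$. We use an exact cancellation of the leading error. Second, an algorithm with large $|\ip{\bv}{\vk}|$ need not have any low-degree component, because its output can be multiplied by an arbitrary sign depending on the data. The next section explains how we deal with this. The only input from random matrix theory is the concentration of $\lambda_1$ at $\lambda_+$.

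\section{Sensitivity of Accurate Algorithms}

We first explain informally where \eqref{eq:Phi} comes from. View the entries as the edges of a complete bipartite graph. Let $\f_j$ be the vector whose $b$-th coordinate is the normalized sum, over paths of length $j$ from a fixed root to the column $b$, of the product of the entries along the path. These vectors are nearly orthonormal, and $\bH$ acts on them by a three-term recurrence. As a result $\sum_jc_j\f_j$ has loss about $\cD(c)$. A path of length $j$ survives the resampling with probability about $(1-t)^j$, so the overlap is about $\sum_j(1-t)^jc_j^2$. Loss $\eps$ requires paths of length $\eps^{-1/2}$, and these are destroyed when $t\gg\sqrt\eps$.

\subsection{A Matrix Inequality for Predictable Subspaces}

It remains to show that no other algorithm does better. Given the entries that are not resampled, $\bv$ and $\vk$ are independent with the same law. They can overlap only through the few large eigenvalues of their conditional second moment matrix. This reduces the upper bound in Theorem \ref{thm:main} to Theorem \ref{thm:weak}(i), in which signs play no role.

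Put $Q=\E[\Pi\mid\X]$ and $K=(\lambda_+-\bH)_+$. Proposition \ref{prop:matrix} shows that an affine upper bound on $\Phi(t,\cdot)$ yields, with high probability, essentially the same affine upper bound on the matrix $Q$ in terms of $K$. A matrix inequality can be evaluated at $\bv$, however irregular $\bv$ is. To prove it we need only test functions built from $Q$ and the resolvent of $K$, and these do have low degree.

\section{Stability of Spectral Filters}\label{sec:filters}

The optimal algorithms apply a function of the data matrix to a coordinate vector and normalize the result. They return the top eigenvector instead if the norm is atypically small, which happens with probability $o(1)$.

\subsection{Resampling a Fixed Fraction}

When $t$ is of order one, we use a finite sum $\sum_jc_j\f_j$ with $c$ nearly optimal in \eqref{eq:Phi}. From now on the vectors $\f_j$ are defined by $\f_{-1}=0$ and
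\begin{equation}\label{eq:krylov}
\begin{gathered}
\f_0=\be_1,\qquad \f_1=\xi^{-1/2}\X^\top\be_1,\qquad \f_2=\xi^{-1/2}(\bH-1)\f_0,\\
\f_{j+2}=\xi^{-1/2}(\bH-1-\xi)\f_j-\f_{j-2}\qquad(j\ge1).
\end{gathered}
\end{equation}

\subsection{Resampling a Vanishing Fraction}

When $t\to0$, the optimal profile is $c_{2l}\propto J_\nu(j_\nu e^{-tl})$. Each term in the power series of $J_\nu$ corresponds to one resolvent. For $\nu>0$ and an integer $m_0$, put
$$
\alpha_m=\frac{(-j_\nu^2/4)^m}{m!\,\Gamma(\nu+m+1)}\quad(1\le m\le m_0),\qquad \alpha_0=-\sum_{m=1}^{m_0}\alpha_m ,
$$
and let $w_m=e^{-t(\nu+2m)}$ and $\kappa_m=\sqrt\xi\,(w_m+w_m^{-1}-2)$. The output is the unit vector along
\begin{equation}\label{eq:filter}
\sum_{m=0}^{m_0}\alpha_m\big(\xi+\sqrt\xi/w_m\big)(K+\kappa_m)^{-1}\be_1 .
\end{equation}
For fixed $y>0$ and any $\delta>0$, there are $\nu$ and $m_0$ independent of $n$ for which this algorithm has loss at most $\eps$ and overlap at least $\Psi(y)-\delta$ for large $n$.

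\section{Discussions and Applications}

\subsection{Generalization}

In our model every direction has population variance one. Hence $\bv^\top\bH\bv-1$ is the gap between the variance explained in sample and out of sample, and its mean is $\E\lambda_1-1-\Loss(\cA)$. Theorem \ref{thm:main} is therefore also a sharp bound on the generalization gap in terms of stability. It determines how far an algorithm with a given overlap can overfit.

\subsection{Missing Data and Updates}

Theorem \ref{thm:weak}(i) applies when $k$ entries are missing. If $k\gg n^2\sqrt\eps$, no imputation method can produce a subspace of bounded dimension that captures a nonvanishing part of an $\eps$-accurate direction for the complete data. The bound is attained with $r=1$. Indeed, project onto the conditional mean of $\bv$ given the observed entries. By Jensen's inequality, $\E|\Pi\bv|^2\ge\E\ip{\bv}{\vk}$.

Theorem \ref{thm:weak}(ii) applies to an update rule that sees the old output and both data sets, and must reproduce the law of a fresh run. Since $1-\sqrt\Phi\ge(1-\Phi)/2$, such a rule can reduce the quantity $1-\Stab_n$ by at most a factor of two, up to $o(1)$.

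\subsection{Remaining Questions}

Our results do not cover the corner where both $k\le n^{5/3+o(1)}$ and $\eps\le n^{-2/3+o(1)}$. There the individual top eigenvalues should matter. We also do not treat a general population covariance or the resampling of whole rows, and we do not claim that the square root in Theorem \ref{thm:weak}(ii) is sharp.

\appendix

\section{Notations and Organization}

We write $|\cdot|$ for the Euclidean or Frobenius norm. For matrix-valued functions of the data, $\ip FU=\E\tr F^\top U$ and $\|F\|^2=\E|F|^2$. To avoid confusion, in the proofs we write the overlap of two outputs as $\bv^\top\vk$. For operators, $\|\cdot\|$ is the operator norm. Constants $C$ do not depend on $n$, and $O(n^{-\infty})$ means $O(n^{-m})$ for every $m$.

We prove each statement along arbitrary sequences of parameters and algorithms, which gives uniformity, and we pass to subsequences freely. We may assume $\epsilon_0<1/3$. Put
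$$L=n^{\epsilon_0/4},\qquad d=\lfloor n^{1/3-\epsilon_0/2}\rfloor,\qquad \gamma_m=L\sqrt{m/n},\qquad\gamma=\gamma_d .$$
Since $t\ge n^{-1/3+\epsilon_0}/C$, we have
\begin{equation}\label{eq:scales}
td\ge n^{\epsilon_0/2}/C,\qquad \gamma d\to0,\qquad \gamma=o(t),\qquad \gamma_1=o(t^{3/2}).
\end{equation}

\paragraph{Organization}
Section \ref{sec:prelim} develops the operator model. Section \ref{sec:upper} proves Theorem \ref{thm:weak} and the upper bound in Theorem \ref{thm:main}. Section \ref{sec:lower} proves the lower bound and Corollary \ref{cor}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tools from random matrix theory}

Under \eqref{eq:model}, eigenvalue rigidity \cite[Theorem 2.10]{BEK14} gives $\P(|\lambda_1-\lambda_+|>n^{-2/3+\delta})=O(n^{-\infty})$ for every $\delta>0$. Also $\E\lambda_1^2\le n^C$. Since $\lambda_1-\bH=(\lambda_1-\bH)_+$, the matrix $K=(\lambda_+-\bH)_+$ satisfies
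\begin{equation}\label{eq:rigid}
\E\|(\lambda_1-\bH)-K\|\le\E|\lambda_1-\lambda_+|=o(t^2).
\end{equation}

We may assume that $|x_{ij}|\le L$. To see this, condition all entries and their copies on being at most $L/2$ in absolute value. This preserves independence and excludes an event of probability $O(n^{-\infty})$. Then center and rescale each entry. This is an invertible entrywise map that moves $\X$ by $O(n^{-\infty})$. An algorithm for either model thus gives one for the other, if we return the top eigenvector on the excluded event. Overlaps change by $O(n^{-\infty})$, and so do losses. This is harmless, because $\Phi(t,\cdot)$ is $Ct^{-2}$-Lipschitz by the next lemma, and the algorithms of Section \ref{sec:lower} meet the loss constraint with room of order $t^2$.

\subsection{The variational problem}

\begin{lemma}\label{lem:Phi}
The function $\Phi(t,\cdot)$ is nondecreasing and concave, and $1-Cy^{-1/2}\le\Phi(t,\eps)\le y$. For each $\eps\ge0$ there are $\mu_0\in[0,\xi^{-1/2}]$ and $\beta\in[0,1]$ with $\mu_0t^{-2}\eps+\beta=\Phi(t,\eps)$ and
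\begin{equation}\label{eq:line}
\sum_j(1-t)^jc_j^2\le\mu_0t^{-2}\cD(c)+\beta|c|^2\qquad\text{for all }c .
\end{equation}
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $c_j^2\le(j+1)\cD(c)/\sqrt\xi$, and $\sum_j(j+1)(1-t)^j=t^{-2}$. Hence $\Phi\le y$. The unit vector with $c_j\propto\sin\frac{\pi(j+1)}{m+1}$ for $0\le j<m$ has $\cD(c)\le Cm^{-2}$ and objective at least $1-t(m-1)$. Taking $m=\lceil\sqrt{C/\eps}\rceil$ gives the lower bound.

If $c_j=(\theta c_j'^2+(1-\theta)c_j''^2)^{1/2}$, the triangle inequality in $\R^2$ gives $\cD(c)\le\theta\cD(c')+(1-\theta)\cD(c'')$. This proves concavity. A supporting line at $\eps$ gives \eqref{eq:line}.
\end{proof}

If $y\to\infty$, then $\Phi\to1$. In that case the upper bounds in both theorems are trivial, and the lower bound follows by monotonicity from the case of bounded $y$. The same applies to the formula with $\Psi$, which is nondecreasing and at most one since $j_\nu>\nu$. \emph{From now on we assume that $y$ is bounded}, so that $\eps=O(t^2)$.

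\begin{lemma}\label{lem:Bessel}
Let $\phi_\nu$ be the function $J_\nu(j_\nu e^{-x/2})$, normalized in $L^2(0,\infty)$.
\begin{enumerate}
\item[(a)] For every $y'>0$ there is $\nu>0$ with $4\int\phi_\nu'^2=y'$ and $\int e^{-x}\phi_\nu^2\ge\Psi(y')$.
\item[(b)] If $t\to0$, then $\Phi(t,\eps)\le\Psi(y)+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\phi_\nu$ is positive on $(0,\infty)$, lies in $H_0^1$, and solves $-4\phi''+\nu^2\phi=j_\nu^2e^{-x}\phi$. For $\phi\in C_c^\infty(0,\infty)$, integration by parts gives
\begin{equation}\label{eq:Hardy}
\int\big(4\phi'^2+\nu^2\phi^2-j_\nu^2e^{-x}\phi^2\big)=4\int\phi_\nu^2\,\big((\phi/\phi_\nu)'\big)^2\ge0 .
\end{equation}
The inequality extends to $H_0^1$, with equality at $\phi_\nu$.

(a) Put $y_\nu=4\int\phi_\nu'^2$. Then $\int e^{-x}\phi_\nu^2=(y_\nu+\nu^2)/j_\nu^2\ge\Psi(y_\nu)$, and $y_\nu$ is continuous in $\nu$. As $\nu\to0$, the $L^2$ norm of $J_\nu(j_\nu e^{-x/2})$ diverges while $|J_\nu|\le1$, so $y_\nu\le j_\nu^2\int e^{-x}\phi_\nu^2\to0$. As $\nu\to\infty$ we have $j_\nu/\nu\to1$, so the density $\phi_\nu^2$ concentrates at $0$. Since $\phi_\nu(x)^2\le xy_\nu/4$, this forces $y_\nu\to\infty$. Thus $y_\nu$ takes every positive value.

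(b) Let $c$ be admissible in \eqref{eq:Phi}. For $i=0,1$, let $\psi_i$ be piecewise linear with $\psi_i(0)=0$ and $\psi_i(2t(l+1))=c_{2l+i}/\sqrt{2t}$. Then $4\sum_i\int\psi_i'^2\le y$, and $\psi_i$ is within $O(t)$ in $L^2$ of the corresponding step function. Therefore
$$\sum_i\int\psi_i^2=1+o(1),\qquad\sum_i\int e^{-x}\psi_i^2=\sum_j(1-t)^jc_j^2+o(1).$$
Apply \eqref{eq:Hardy} for each fixed $\nu$. The claim follows because $\Psi$, an infimum of affine functions with bounded slopes, is continuous.
\end{proof}

\subsection{Hoeffding decomposition and resampling}

Call the $n$ rows and $p$ columns \emph{vertices} and the $np$ positions \emph{edges}. The entry at the edge $e=ab$ is $x_e$. For any $q\ge1$ let
$$\cH_1=L^2(\R^{n\times q}),\qquad\cH_2=L^2(\R^{p\times q}),\qquad\cH=\cH_1\oplus\cH_2$$
be spaces of matrix-valued functions of $\X$. No constant below depends on $q$. The row of $F\in\cH$ at the vertex $a$ is $F_a$. Random matrices act on these spaces by left multiplication.

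Let $E_e$ denote integration over $x_e$, and put $\Delta_e=1-E_e$. The Hoeffding decomposition \cite[Chapter 8]{OD14} is
$$F_a=\sum_TF_{a,T},\qquad F_{a,T}=\prod_{e\in T}\Delta_e\prod_{e\notin T}E_e\,F_a,$$
where $T$ runs over sets of edges. It gives an orthogonal sum $\cH=\bigoplus\cH_{a,T}$. The \emph{degree} operator $N$ multiplies $\cH_{a,T}$ by $|T|$, and $P_m$ is the projection onto degrees at most $m$. A set of $j$ edges misses $S_k$ with probability $\varpi_k(j)=\prod_{i=0}^{j-1}(1-\frac k{np-i})_+$. Hence
\begin{equation}\label{eq:noise}
\E\tr F(\X)^\top F(\Xk)=\ip{F}{\varpi_k(N)F}.
\end{equation}
We have $0\le\varpi_k(j)\le(1-t)^j$, and $\varpi_k(j)=(1-t)^j+o(1)$ uniformly for $j\le d$.

Let $\cN(a,T)$ be the set of vertices on the side opposite to $a$ that meet no edge of $T$. For $\be_a\otimes f\in\cH_{a,T}$ define
$$V(\be_a\otimes f)=|\cN(a,T)|^{-1/2}\sum_{b\in\cN(a,T)}\be_b\otimes x_{ab}f,$$
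with value zero if $\cN(a,T)$ is empty. The term indexed by $b$ lies in $\cH_{b,T\cup\{ab\}}$. Since $b$ is a leaf of $T\cup\{ab\}$, the pair $(b,T\cup\{ab\})$ determines $(a,T)$. So $V$ is a partial isometry, and it is an isometry on degrees below $\min(n,p)$. It raises the degree by one and exchanges $\cH_1$ and $\cH_2$.

Define $X_0=V+\sqrt\xi V^*$ on $\cH_2$ and $X_0=\sqrt\xi V+V^*$ on $\cH_1$. On $\cH_2$ define
$$K_0=\xi(1-VV^*)+\sqrt\xi\,(2-V^2-V^{*2}),\qquad\Omega=1-V^4V^{*4}.$$
Then $0\le K_0\le C$, and $K_0=\lambda_+-X_0^2$ on $P_{6d}\cH_2$.

For $F\in P_{6d}\cH_2$, the \emph{Wold components} are $W_j=(1-VV^*)V^{*j}F\in\ker V^*$. They give the orthogonal sum $F=\sum_jV^jW_j$. Put $c_j(F)=\|W_j\|$. Then $|c(F)|=\|F\|$, and
\begin{equation}\label{eq:wold}
\ip F{K_0F}=\xi\|W_0\|^2+\sqrt\xi\,\|F-V^2F\|^2=\xi\|W_0\|^2+\sqrt\xi\sum_j\|W_j-W_{j-2}\|^2\ \ge\ \cD(c(F)).
\end{equation}
On such functions $\Omega$ is the projection onto the orthogonal complement of the range of $V^4$. Therefore
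\begin{equation}\label{eq:Omega}
\|\Omega F\|\le\|F-V^4F\|\le2\|F-V^2F\|\le C\ip F{K_0F}^{1/2}.
\end{equation}

\subsection{Comparison of the data matrix with the shift}

Let $\widetilde\X=\left(\begin{smallmatrix}0&\X\\ \X^\top&0\end{smallmatrix}\right)$. As operators, $x_e=x_eE_e+E_ex_e+\Delta_ex_e\Delta_e$. Thus $\widetilde\X=A+A^*+D$, where
$$(AF)_b=n^{-1/2}\sum_ax_{ab}E_{ab}F_a,\qquad (DF)_b=n^{-1/2}\sum_a\Delta_{ab}\,x_{ab}\,\Delta_{ab}F_a .$$

\begin{lemma}\label{lem:shift}
Let $1\le m\le6d$. Put $\theta_1=\sqrt\xi$ and $\theta_2=1$.
\begin{enumerate}
\item[(a)] On $P_m\cH_i$, the operators $A-\theta_iV$ and $\widetilde\X-X_0$ have norm at most $C\gamma_m$.
\item[(b)] For $F,U\in P_{6d}\cH_2$,
$$|\ip F{(\lambda_+-\bH-K_0)U}|\le C\gamma\big(\|\Omega F\|\|U\|+\|F\|\|\Omega U\|\big)+C\gamma^2\|F\|\|U\|.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $A=V\Theta+B$. Here $\Theta$ multiplies $\cH_{a,T}$ by $(|\cN(a,T)|/n)^{1/2}$, so $\Theta=\theta_i+O(m/n)$ on $P_m\cH_i$. The operator $B$ adds an edge $ab\notin T$ whose endpoint $b$ already meets $T$. The component $(b,T')$ of $BF$ has at most $\deg_{T'}b$ summands. By Cauchy--Schwarz, for $F\in P_m\cH$,
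$$\|BF\|^2\le\frac1n\sum_{a,T}\|F_{a,T}\|^2\sum_{b}(\deg_Tb+1)\le\frac{2m}n\|F\|^2,$$
where $b$ runs over the vertices opposite to $a$ that meet $T$. The operator $D$ preserves $T$ and moves the vertex along an edge of $T$. In the same way,
$$\|DF\|^2\le\frac{L^2}n\sum_T\sum_b\deg_Tb\sum_a\|F_{a,T}\|^2\le2\gamma_m^2\|F\|^2.$$
With $R=B+B^*+D$, we obtain $\widetilde\X=X_0+R+O(m/n)$ on $P_m\cH$ and $\|RP_m\|\le C\gamma_m$. This proves (a).

The cancellation behind (b) is $V^*RV^2=0$. The range of $V$ involves only pairs $(b,T)$ with $\deg_Tb=1$, and the range of $B$ only pairs with $\deg_Tb\ge2$. Hence $V^*B=0$ and $B^*V=0$. In the range of $V^2$, the vertex $b$ is a leaf whose neighbor has degree two. The operator $D$ moves to that neighbor, so $V^*DV^2=0$.

Now
$$\ip{\X F}{\X U}-\ip{X_0F}{X_0U}=\ip{RF}{X_0U}+\ip{X_0F}{RU}+O(\gamma^2)\|F\|\|U\|.$$
If $F$ and $U$ lie in the range of $V^4$, then $X_0F$ and $X_0U$ lie in the range of $V$, and both cross terms vanish. Splitting $F=\Omega F+(1-\Omega)F$, and likewise $U$, gives (b).
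\end{proof}

Put $[F]=\|\Omega F\|+t\|F\|$ and $\|U\|_K^2=\ip U{(K+t^2)U}$. Let
$$\vartheta(j)=\tfrac\pi2\min\{1,(j/d-2)_+\},\qquad\chi=\cos\vartheta(N),\qquad\bar\chi=\sin\vartheta(N).$$
The cutoff $\chi$ equals one on degrees at most $2d$ and zero on degrees at least $3d$.

\begin{lemma}\label{lem:compare}
The following estimates are uniform in $F$ and $U$.
\begin{enumerate}
\item[(a)] For $F,U\in P_{4d}\cH_2$, we have $|\ip F{(K-K_0)U}|\le o(1)[F][U]$.
\item[(b)] For every $U\in\cH_2$, we have $\ip{\chi U}{K_0\chi U}\le\ip U{KU}+o(1)\|U\|_K^2$.
\item[(c)] Let $\kappa\asymp t^2$ and $F\in P_d\cH_2$. Then
$$\big\|(K+\kappa)^{-1}(K_0+\kappa)F-F\big\|_K\le o(1)[F].$$
If $F\in P_2\cH_2$, the left side is also at most $o(\sqrt t)\|F\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Lemma \ref{lem:shift}(b), \eqref{eq:Omega} and Young's inequality give $0\le P_{6d}\bH P_{6d}\le\Lambda:=\lambda_++C\gamma^2$. Let $h(x)=\mathsf T_d(2x/\Lambda-1)$, where $\mathsf T_d$ is the Chebyshev polynomial. Multiplication by $\bH$ raises the degree by at most two. For $F\in P_{4d}\cH_2$ we therefore have
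$$\|h(\bH)F\|=\|h(P_{6d}\bH P_{6d})F\|\le\|F\|.$$
Since $\mathsf T_d(1+u)\ge d^2u$ for $u\ge0$, we have $(x-\Lambda)_+\le Cd^{-2}|h(x)|$. It follows that
\begin{equation}\label{eq:excess}
\|(\bH-\lambda_+)_+P_{4d}\|\le C(\gamma^2+d^{-2})=o(t^2).
\end{equation}
As $K=\lambda_+-\bH+(\bH-\lambda_+)_+$, part (a) follows from Lemma \ref{lem:shift}(b) and $\gamma=o(t)$.

(b) The IMS identity reads
$$K=\chi K\chi+\bar\chi K\bar\chi+\tfrac12[\chi,[\chi,K]]+\tfrac12[\bar\chi,[\bar\chi,K]].$$
In the last term we may replace $\bar\chi$ by $1-\bar\chi$. Both $\chi$ and $1-\bar\chi$ vanish above degree $3d$ and are $C/d$-Lipschitz functions of $N$. The operator $\bH$ changes the degree by at most two and has norm $O(1)$ on $P_{4d}\cH_2$, so it contributes $O(d^{-2})$ to the double commutators. By \eqref{eq:excess}, $(\bH-\lambda_+)_+$ contributes $o(t^2)$. Since $K\ge0$, we get $\ip{\chi U}{K\chi U}\le\ip U{KU}+o(t^2)\|U\|^2$. Now apply (a) and \eqref{eq:Omega} to $\chi U$. This proves (b), and also $[\chi U]\le C\|U\|_K$.

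(c) Let $U$ be the function to be estimated. It solves $(K+\kappa)U=(K_0-K)F$, so
$$\|U\|_K^2\le C|\ip F{(K-K_0)U}|.$$
By (a), the contribution of $\chi U$ to the right side is $o(1)[F]\|U\|_K$. The function $(\lambda_+-\bH-K_0)F$ has degree at most $d+2$ and is orthogonal to $(1-\chi)U$. By \eqref{eq:excess}, the contribution of $(1-\chi)U$ is therefore $o(t^2)\|F\|\|U\|$. This proves the first bound.

If $F\in P_2\cH_2$, then Lemma \ref{lem:shift}(a), \eqref{eq:excess} and \eqref{eq:scales} give $\|(K-K_0)F\|\le(C\gamma_1+o(t^2))\|F\|=o(t^{3/2})\|F\|$. Since $\|U\|\le\|U\|_K/t$, the second bound follows.
\end{proof}

\section{Proofs for the Sensitivity Bounds}\label{sec:upper}

\subsection{Regular functions and resolvents}

Call a sequence $F\in\cH$ \emph{regular} if $\|F\|=O(1)$ and $\|F-P_{ud}F\|\to0$ for every fixed $u>0$. Call it \emph{bounded} if $\sup|F|=O(1)$. Let $\widehat\X$ be obtained by resampling each entry independently with probability $1/d$. Then
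$$\E|F(\X)-F(\widehat\X)|^2=2\ip F{(1-(1-1/d)^N)F}.$$
So a sequence with $\|F\|=O(1)$ is regular exactly when this quantity tends to zero. In particular, a matrix product of two bounded regular functions is bounded and regular.

\begin{lemma}\label{lem:resolvent}
Let $\kappa\asymp t^2$ and $G=t^2(K+\kappa)^{-1}$. If $Z\in\cH_2$ is regular, then so is $GZ$. Moreover, there is $F_0\in P_d\cH_2$ with
$$\|GZ-F_0\|\to0,\qquad t^{-2}\ip{F_0}{(K_0+\kappa)F_0}=\ip Z{GZ}+o(1).$$
\end{lemma}

\begin{proof}
Fix $u\in(0,1]$ and put $F_0=P_{ud}\,t^2(K_0+\kappa)^{-1}P_{ud/2}Z$, so that $\|F_0\|=O(1)$. Let $h$ be the Chebyshev polynomial of degree $\lfloor ud/4\rfloor$ for an interval $[0,C]$ containing the spectrum of $K_0$. On that interval, the polynomial $(1-h(x)/h(-\kappa))/(x+\kappa)$ differs from $1/(x+\kappa)$ by at most $2\kappa^{-1}e^{-td/C}=O(n^{-\infty})$. Since $K_0$ changes the degree by at most two, the projection $P_{ud}$ can be removed from $F_0$ with error $O(n^{-\infty})$. Hence
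$$\|t^{-2}(K_0+\kappa)F_0-Z\|\to0.$$
By \eqref{eq:Omega} this gives $[F_0]=O(t)$. Lemma \ref{lem:compare}(c) and $\|G\|=O(1)$ now yield $\|GZ-F_0\|\to0$. As $u$ is arbitrary, $GZ$ is regular. The choice $u=1$ gives the remaining claims.
\end{proof}

\subsection{Weighted overlaps}

Let $\rho\in[0,1]$. Let $\sigma_e$ be independent indicators with $\P(\sigma_e=0)=\rho$. Set $x_e'=x_e$ if $\sigma_e=0$, and let $x'_e$ be an independent copy of $x_e$ otherwise. This defines a matrix $\X'$. The triples $\zeta_e=(\sigma_e,x_e,x_e')$ are independent, and $E_e$ now denotes integration over $\zeta_e$. For a $q\times q$ matrix $s=s(\zeta)$ and $F,U\in\cH_i$, put
$$\cB_s(F,U)=\E\tr\big[F(\X)\,s\,U(\X')^\top\big].$$
Let $\widehat\zeta$ be obtained by refreshing each $\zeta_e$ independently with probability $1/d$, and put $\widehat s(\zeta)=\E[s(\widehat\zeta)\mid\zeta]$. Since $(\zeta,\widehat\zeta)$ is exchangeable,
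\begin{equation}\label{eq:exchange}
\cB_{\widehat s}(F,U)=\E\tr\big[F(\widehat\X)\,s(\zeta)\,U(\widehat\X')^\top\big].
\end{equation}
The next lemma shows that the Wold decomposition diagonalizes the overlap even in the presence of an arbitrary bounded weight.

\begin{lemma}\label{lem:weight}
Let $\sup|s|=O(1)$, and let $F\in P_d\cH_2$ be regular, with Wold components $W_j$. Then
$$\cB_s(F,F)=\sum_j\rho^j\,\cB_{\widehat s}(W_j,W_j)+o(1).$$
\end{lemma}

\begin{proof}
By \eqref{eq:exchange} and regularity, $\cB_s(F,F)=\cB_{\widehat s}(F,F)+o(1)$. We write $\cB=\cB_{\widehat s}$.

\paragraph{Step 1.} We claim that, pointwise,
\begin{equation}\label{eq:grad}
\sum_e|\Delta_e\widehat s|^2\le Cd .
\end{equation}
Fix $\zeta$. Let $\eta_e$ be the indicator that $\zeta_e$ is not refreshed, and put $\varphi(\eta)=\E[s(\widehat\zeta)\mid\zeta,\eta]$. Then $\widehat s=\E_\eta\varphi$ and $E_e\widehat s=\E_\eta[\varphi\mid\eta_e=0]$. Therefore $\Delta_e\widehat s=d\operatorname{Cov}_\eta(\varphi,\eta_e)$. The $\eta_e$ are independent with variance at most $1/d$, so Bessel's inequality gives \eqref{eq:grad}.

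\paragraph{Step 2.} Define
$$\|F\|_*^2=\|F\|^2+\sum_{a,b}\|\Delta_{ab}F_a\|^2=\sum_{a,T}(1+\deg_Ta)\|F_{a,T}\|^2.$$
We claim that for all $Z\in P_d\cH_i$ and $U\in P_d\cH_{3-i}$,
\begin{equation}\label{eq:ibp}
|\cB(VZ,U)-\rho\,\cB(Z,V^*U)|+|\cB(U,VZ)-\rho\,\cB(V^*U,Z)|\le C\gamma\|Z\|_*\|U\|_* .
\end{equation}
By the symmetry between $\X$ and $\X'$, it suffices to bound the first term. By Lemma \ref{lem:shift}(a), we may replace $V$ by $A/\theta_i$. Writing $U'=U(\X')$ and summing over edges $e=ab$,
$$\cB(AZ,U)-\rho\,\cB(Z,A^*U)=\frac1{\sqrt n}\sum_{e}\E\Big[x_e(E_eZ_a)\,\widehat s\,U_b'^\top-\rho\,Z_a\,\widehat s\,E_e[x_e'U_b']^\top\Big].$$
If $\widehat s$ is replaced by $E_e\widehat s$, the summand has mean zero, because $\E[x_e\mid x_e']=\rho x_e'$. So we may replace $\widehat s$ by $\Delta_e\widehat s$. By Cauchy--Schwarz and \eqref{eq:grad}, the expression is at most
$$C\sqrt{\frac dn}\ \E\bigg[L\Big(\sum_e|E_eZ_a|^2|U_b'|^2\Big)^{1/2}+\Big(\sum_e|Z_a|^2\,|E_e[x_e'U_b']|^2\Big)^{1/2}\bigg]$$
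in absolute value. The first sum is at most $2|U'|^2(|Z|^2+\sum_e|\Delta_eZ_a|^2)$. The second is at most $|Z|^2\sum_eE_e|\Delta_eU_b'|^2$. Another application of Cauchy--Schwarz proves \eqref{eq:ibp}.

\paragraph{Step 3.} Put $F^{(j)}=V^{*j}F$. Then $F^{(j)}=W_j+VF^{(j+1)}$ and $V^*W_j=0$. By \eqref{eq:ibp},
\begin{align*}
\cB(F^{(j)},F^{(j)})&=\cB(W_j,W_j)+\cB(W_j,VF^{(j+1)})+\cB(VF^{(j+1)},F^{(j)})\\
&=\cB(W_j,W_j)+\rho\,\cB(F^{(j+1)},F^{(j+1)})+O(\gamma)\big(\|W_j\|_*+\|F^{(j)}\|_*\big)\|F^{(j+1)}\|_* .
\end{align*}
We have $\|W_j\|_*^2\le(d+1)\|W_j\|^2$. In the range of $V$ the vertex is a leaf, so $\|VF^{(j+1)}\|_*^2\le2\|F\|^2$. Hence
$$\sum_{j\le d}\big(\|W_j\|_*^2+\|F^{(j)}\|_*^2\big)\le Cd\|F\|^2.$$
Iterate the recursion until $F^{(d+1)}=0$. The total error is $O(\gamma d)=o(1)$.
\end{proof}

\subsection{The matrix inequality}

Let $Y=(\sigma_e,(1-\sigma_e)x_e)_e$ record the set $S=\{e:\sigma_e=1\}$ and the entries outside it. Given $Y$, the matrices $\X$ and $\X'$ are independent with the same law.

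\begin{proposition}\label{prop:matrix}
Let $1-\rho\asymp t$, $\mu\asymp1$ and $\kappa\asymp t^2$. Suppose that
\begin{equation}\label{eq:hyp}
\sum_j\rho^jc_j^2\le\mu t^{-2}\big(\cD(c)+\kappa|c|^2\big)\qquad\text{for all }c.
\end{equation}
Let $\Pi=\Pi(Y)$ be an orthogonal projection in $\R^p$ of rank at most $r$, with $r$ fixed, and put $Q=\E[\Pi\mid\X]$. Then for each fixed $\delta>0$, with probability $1-o(1)$ uniformly in $\Pi$,
$$Q\le(1+\delta)\,\mu t^{-2}(K+\kappa).$$
\end{proposition}

\begin{proof}
We take $q=p$ and $G=t^2(K+\kappa)^{-1}$, so that $0\le G\le C_0$ for a constant $C_0$.

\paragraph{Step 1.} We show that every bounded regular $Z\in\cH_2$ satisfies
\begin{equation}\label{eq:test}
\ip{GZ}{QGZ}\le\mu\ip Z{GZ}+o(1).
\end{equation}
Let $F=GZ$, which is bounded, and take $F_0$ from Lemma \ref{lem:resolvent}. Fix $\tau>0$ and put
$$\bC=\E[FF^\top\mid Y],\qquad s=F(\X)^\top(\bC+\tau)^{-1}F(\X').$$
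Then $\sup|s|=O(1)$. Since $\bC\le\bC^2(\bC+\tau)^{-1}+\tau$,
\begin{equation}\label{eq:list}
\ip F{QF}=\E\tr\Pi\bC\le\E\tr\bC^2(\bC+\tau)^{-1}+r\tau=\cB_s(F,F)+r\tau .
\end{equation}

The form $\cB_s$ is a contraction. Indeed, $\Xi=(\bC+\tau)^{-1/2}F(\X)$ satisfies $\E[\Xi\Xi^\top\mid Y]\le1$. For any $Y$-measurable matrix $M$ and any $U\in\cH_i$,
$$\tr\big(M^\top\E[U\Xi^\top\mid Y]\big)=\E\big[\tr\big((M\Xi)^\top U\big)\mid Y\big]\le|M|\ \E[|U|^2\mid Y]^{1/2}.$$
Thus $|\E[U\Xi^\top\mid Y]|^2\le\E[|U|^2\mid Y]$. By conditional independence,
$$\cB_s(U_1,U_2)=\E\tr\Big(\E[U_1\Xi^\top\mid Y]\ \E[U_2\Xi^\top\mid Y]^\top\Big)\le\|U_1\|\|U_2\|.$$
The same bound holds for $\cB_{\widehat s}$. To see this, condition in \eqref{eq:exchange} on the refreshed coordinates and their new values, which are independent of $\zeta$. The two outer factors then become functions of $\X$ and of $\X'$ respectively, and Cauchy--Schwarz removes the conditioning.

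Lemma \ref{lem:weight}, \eqref{eq:hyp} and \eqref{eq:wold} now give
$$\cB_s(F,F)=\cB_s(F_0,F_0)+o(1)\le\sum_j\rho^jc_j(F_0)^2+o(1)\le\mu t^{-2}\ip{F_0}{(K_0+\kappa)F_0}+o(1).$$
The right side is $\mu\ip Z{GZ}+o(1)$. Since $\tau$ is arbitrary, \eqref{eq:list} proves \eqref{eq:test}.

\paragraph{Step 2.} The function $Q$ is bounded, since $|Q|\le\sqrt r$. For $U\in\cH$, the Hoeffding decomposition gives $\E|\E[U\mid Y]|^2=\ip U{\rho^NU}$. Taking $U=Q-P_mQ$, we find
$$\|U\|^2=\E\tr U^\top\Pi\le\sqrt r\,\rho^{m/2}\|U\|.$$
As $td\to\infty$, the function $Q$ is regular. By Lemma \ref{lem:resolvent} and induction, $(QG)^mQ$ is bounded and regular for every fixed $m$.

\paragraph{Step 3.} Put $M=Q^{1/2}GQ^{1/2}$. With $Z=(QG)^mQ$, inequality \eqref{eq:test} becomes
$$\E\tr\big[QM^{2m+1}(M-\mu)\big]\le o(1).$$
Expand the trace in an eigenbasis of $M$. The diagonal entries of $Q$ in this basis are nonnegative and sum to at most $r$. Since $M\le C_0Q$, the entry at the top eigenvector is at least $\|M\|/C_0$. Also $x^{2m+1}(x-\mu)\ge-\mu^{2m+2}$ for $x\ge0$. Dividing by $\mu^{2m+2}$, we obtain
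$$C_0^{-1}\delta\mu(1+\delta)^{2m+2}\ \P\big(\|M\|>(1+\delta)\mu\big)\le r+o(1).$$
Let $n\to\infty$ and then $m\to\infty$. With probability $1-o(1)$ we have $\|G^{1/2}QG^{1/2}\|=\|M\|\le(1+\delta)\mu$, which is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weak} and of the upper bound in Theorem \ref{thm:main}}

\begin{proof}[Proof of Theorem \ref{thm:weak}(i)]
Let $1-\rho=t(1-n^{-1/2})$. Then $0\le\rho^j-(1-t)^j\le j\rho^{j-1}tn^{-1/2}\le2n^{-1/2}$ for $j\ge1$, and Chebyshev's inequality gives $\P(|S|>k)\le n/k$. Let $\omega'$ be an independent uniform ordering of the edges. List $S$ first and its complement next, each in the order $\omega'$, and let $S_k$ consist of the first $k$ edges. This set is uniform, and it contains $S$ when $|S|\le k$. Replace $\Pi$ by zero when $|S|>k$, at a cost of $o(1)$. Then $\Pi$ is a function of $(Y,\omega,\omega')$.

Take $\mu_0$ and $\beta$ from Lemma \ref{lem:Phi} and fix $\delta\in(0,1)$. Put $\mu=\mu_0+\delta$ and $\kappa=t^2(\beta+\delta)/\mu$. Then \eqref{eq:hyp} holds for large $n$. Apply Proposition \ref{prop:matrix} conditionally on $(\omega,\omega')$. By \eqref{eq:rigid} we have $\E\,\bv^\top K\bv\le\eps+o(t^2)$, and so
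$$\E|\Pi\bv|^2=\E\,\bv^\top Q\bv\le(1+\delta)\big((\mu_0+\delta)t^{-2}\eps+\beta+\delta\big)+o(1)\le\Phi(t,\eps)+C\delta+o(1).\qedhere$$
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
Condition on $\omega$, $S_k$ and the entries outside $S_k$. Then $\bv$ and $\vk$ are independent with a common second moment matrix $\bC$ of trace one. Let $\Pi$ be the spectral projection of $\bC$ onto $(1/r,1]$. It has rank at most $r$. The conditional second moment of $\bv^\top(1-\Pi)\vk$ is $\tr(1-\Pi)\bC^2\le1/r$. Also $2|\bv^\top\Pi\vk|\le|\Pi\bv|^2+|\Pi\vk|^2$. Hence
$$\E|\bv^\top\vk|\le\E|\Pi\bv|^2+r^{-1/2}.$$
Apply Theorem \ref{thm:weak}(i) and let $r\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}(ii)]
Put $\Sigma(\X)=\E_\omega[\bv\bv^\top]$, and write $\Sigma=\Sigma(\X)$ and $\Sigma'=\Sigma(\Xk)$. Condition on $(\X,\Xk)$, and let $s\in\{\pm1\}$ be the sign of $\bv^\top\bv'$. The joint second moment matrix of $(s\bv,\bv')$ is positive semidefinite. Hence $\E[s\bv\bv'^\top]=\Sigma^{1/2}M\Sigma'^{1/2}$ for some $M$ with $\|M\|\le1$. H\"older's inequality for Schatten norms gives the known comparison between fidelity and affinity (see \cite{ANSV08}):
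$$\E\big[|\bv^\top\bv'|\bigm|\X,\Xk\big]\le\|\Sigma'^{1/2}\Sigma^{1/2}\|_{S_1}\le\|\Sigma'^{1/4}\|_{S_4}\,|\Sigma'^{1/4}\Sigma^{1/4}|\,\|\Sigma^{1/4}\|_{S_4}=\big(\tr\Sigma^{1/2}\Sigma'^{1/2}\big)^{1/2}.$$
Let $F=\Sigma^{1/2}\in\cH_2$. Then $\|F\|=1$ and $\ip F{KF}\le\eps+o(t^2)$. By Jensen's inequality and \eqref{eq:noise},
$$\big(\E|\bv^\top\bv'|\big)^2\le\ip{\chi F}{(1-t)^N\chi F}+(1-t)^{2d}\le\sum_j(1-t)^jc_j(\chi F)^2+o(1).$$
The last step uses that $NV=V(N+1)$ and that $N$ preserves $\ker V^*$. By \eqref{eq:wold} and Lemma \ref{lem:compare}(b), $\cD(c(\chi F))\le\eps+o(t^2)$. Inequality \eqref{eq:line} completes the proof.
\end{proof}

\section{Proofs for the Stability Bounds}\label{sec:lower}

In this section $q=1$. Let $g_j$ be the constant function $\be_1$, viewed in $\cH_2$ for even $j$ and in $\cH_1$ for odd $j$. Note that $V^*g_j=0$.

\subsection{From a coefficient sequence to an algorithm}

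\begin{lemma}\label{lem:normalize}
Let $c$ be supported on $[0,d]$, with $|c|\to1$ and $\cD(c)=O(t^2)$. Suppose that $F_0=\sum_jc_jV^jg_j$ is regular, and that $F\in\cH_2$ satisfies $\|F-F_0\|_K=o(t)$. Fix $\tau\in(0,1)$. Let $\cA$ return $F/|F|$ if $|F|^2\ge1-\tau$, and a top eigenvector of $\bH$ otherwise. Then
$$\Loss(\cA)\le\frac{\cD(c)}{1-\tau}+o(t^2),\qquad\E\,\bv^\top\vk=\sum_j(1-t)^jc_j^2+o(1).$$
\end{lemma}

\begin{proof}
The Wold components of $F_0$ are the constants $c_jg_j$, so equality holds in \eqref{eq:wold}. By Lemma \ref{lem:compare}(a) and the assumption on $F$, we get $\ip F{KF}=\cD(c)+o(t^2)$. The top eigenvector has zero loss, so \eqref{eq:rigid} gives the first claim.

Apply Lemma \ref{lem:weight} with $\rho=1$ and $s=\operatorname{sign}(|F_0|^2-1)$. It gives $\E[s|F_0|^2]=|c|^2\,\E s+o(1)$, that is, $\E\big||F_0|^2-1\big|\to0$. Hence $|F|\to1$ in $L^2$, and $\|\bv-F_0\|\to0$. The function $V^jg_j$ has degree exactly $j$, so \eqref{eq:noise} gives the second claim.
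\end{proof}

The filters in Section \ref{sec:filters} are Lipschitz functions of the truncated data, with constants polynomial in $n$. The hypothesis on $F$ is therefore unaffected if they are applied before the entries are centered and rescaled. So the algorithms need no knowledge of the law of the entries.

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}

We may assume that $t\to t_\infty$ and $y\to y_\infty<\infty$. If $y_\infty=0$, then $\Phi$ and $\Psi$ tend to zero, and exact PCA has nonnegative mean overlap by \eqref{eq:noise}. So let $y_\infty>0$, and fix $\delta>0$.

\paragraph{Case 1: $t_\infty>0$.} Replacing $\xi$ and $t$ by their limits changes $\cD$ by a factor $1+o(1)$, and changes the weights $(1-t)^j$ by $o(1)$ uniformly. By the continuity of $\Phi$ in $\eps$, there is a finitely supported unit sequence $c$, independent of $n$, with
$$\lim\cD(c)/\eps<1,\qquad\sum_j(1-t)^jc_j^2\ge\Phi(t,\eps)-\delta\quad\text{for large }n.$$
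The vectors $V^jg_j$ satisfy \eqref{eq:krylov} with $\X^\top$ and $\bH$ replaced by $X_0$ and $X_0^2$. By Lemma \ref{lem:shift}(a) and induction, $\|\f_j-V^jg_j\|\to0$ for each fixed $j$. Since $K$ is bounded and $t\asymp1$, Lemma \ref{lem:normalize} applies to $F=\sum_jc_j\f_j$. For small $\tau$ it gives loss less than $\eps$ and mean overlap at least $\Phi(t,\eps)-\delta-o(1)$.

\paragraph{Case 2: $t_\infty=0$.} Apply Lemma \ref{lem:Bessel}(a) with $y'$ slightly below $y_\infty$. The power series of $J_\nu$ expresses $\phi_\nu$ as a series in the functions $e^{-(\nu/2+m)x}$ that converges in $H^1$, and whose coefficients sum to zero. For large $m_0$ and a suitable constant $z$, the function
$$\phi(x)=z\sum_{m=0}^{m_0}\alpha_me^{-(\nu/2+m)x}$$
therefore satisfies
$$\phi(0)=0,\qquad\int\phi^2=1,\qquad4\int\phi'^2<y_\infty,\qquad\int e^{-x}\phi^2\ge\Psi(y_\infty)-\delta.$$
Put $c_{2l}=\sqrt{2t}\,\phi(2tl)$ for $2l\le d$, and $c_j=0$ for all other $j$. Then $c_0=0$, and the cutoff at $d$ costs $O(n^{-\infty})$ by \eqref{eq:scales}. Convergence of Riemann sums gives
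\begin{equation}\label{eq:riemann}
|c|\to1,\qquad\frac{\cD(c)}{\sqrt\xi\,t^2}\to4\int\phi'^2,\qquad\sum_j(1-t)^jc_j^2\to\int e^{-x}\phi^2 .
\end{equation}
The function $F_0=\sum_jc_jV^jg_j$ is regular because $td\to\infty$. It can be written as
$$F_0=z\sqrt{2t}\sum_{m=0}^{m_0}\alpha_mU_m,\qquad U_m=\sum_{2l\le d}w_m^l\,V^{2l}g_0 .$$
The definition of $\kappa_m\asymp t^2$ makes all interior coefficients of $(K_0+\kappa_m)U_m$ vanish, and we get
$$(K_0+\kappa_m)U_m=(\xi+\sqrt\xi/w_m)\,g_0+O(n^{-\infty}).$$
Split $U_m=(g_0+w_mV^2g_0)+U_m'$. The first part has degree at most two and norm $O(1)$. The second has $\Omega U_m'=0$ and $\|U_m'\|=O(t^{-1/2})$, so $[U_m']=O(\sqrt t)$. The two bounds in Lemma \ref{lem:compare}(c) give
$$\big\|(\xi+\sqrt\xi/w_m)(K+\kappa_m)^{-1}g_0-U_m\big\|_K=o(\sqrt t).$$
Let $F$ be the vector \eqref{eq:filter} multiplied by $z\sqrt{2t}$. We have shown that $\|F-F_0\|_K=o(t)$. For small $\tau$, Lemma \ref{lem:normalize} and \eqref{eq:riemann} give loss less than $\eps$ and mean overlap at least $\Psi(y_\infty)-\delta-o(1)$. Together with the upper bound and Lemma \ref{lem:Bessel}(b), this yields
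$$\Psi(y)\le\Stab_n(k,\eps)+o(1)\le\Phi(t,\eps)+o(1)\le\Psi(y)+o(1).$$

In both cases the algorithm is deterministic, and the lower bound holds for the overlap without absolute value. This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Proof of Corollary \ref{cor}}

If $k\gg n^2\sqrt\eps$, then $k\ge n^{5/3+\epsilon_0/2}$ for large $n$ and $y\to0$. Theorem \ref{thm:main} and Lemma \ref{lem:Phi} give $\Stab_n(k,\eps)\to0$.

If $k\ll n^2\sqrt\eps$, put $k'=\max\{k,\lceil n^{5/3+\epsilon_0/4}\rceil\}$. Then $k'\ll n^2\sqrt\eps$. By the same two results, some deterministic algorithm with loss at most $\eps$ has $\E\,\bv^\top\bv^{[k']}\to1$. Since $\varpi_k(j)$ is nonincreasing in $k$, \eqref{eq:noise} gives $\E\,\bv^\top\vk\to1$ as well. \qed

\end{document}
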